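# Indifference under Coarse Q-learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jehiel and Satpathy study an agent who learns one valuation per class of alternatives and chooses among classes by the logit rule. Suppose that each class is sometimes offered alone, that some menu offers a choice, and that single-class menus carry a large enough common bonus. Their main theorem says that the learning dynamics then have a unique, globally stable steady state, which is close to a mixed valuation equilibrium when the agent is sensitive enough. This note gives a short, self-contained proof from one identity for weighted averages. It needs no Jacobian, fixed-point theorem, index theorem or theory of monotone systems, and it gives an explicit threshold and an exponential rate. Under the same assumptions, the identity also shows that the steady state has a single high-sensitivity limit and that learning with Robbins–Monro step sizes converges almost surely.

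**Keywords:** Coarse Q-learning, Valuation Equilibrium, Global Stability

**JEL Codes:** C62, C73, D83

## 1 Introduction

An agent who pools her experience by category learns from a sample that she selects herself. When she thinks well of a category, she picks it even when rivals are on offer. When she thinks badly of it, she mostly meets it where there is nothing else. The average payoff of a category therefore depends on her current beliefs.

Jehiel and Satpathy (2024) formalize this feedback in the Coarse Q-learning (CQL) model. Their Theorem 4 concerns decision trees in which all unary and binary menus occur and unary menus pay a large common bonus. It asserts that, at every logit sensitivity, there is a unique steady state and it is globally asymptotically stable. It also asserts that, at high sensitivity, this steady state is near a valuation equilibrium in which the agent mixes between classes that she values equally.

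Their proof computes the Jacobian of the dynamics and locates its eigenvalues with Gershgorin's theorem. It counts steady states with the Poincaré–Hopf theorem and obtains global convergence from the theory of cooperative irreducible systems (Smith, 1995). It also relies on Brouwer's theorem and on a separate lemma about high-sensitivity limits.

The proof given here rests on two facts about averages.

1. *Adding below-average observations lowers an average.* With a large bonus, choosing a class more often can only lower its average payoff. Between any two valuation vectors, the class whose valuation has risen most is chosen at least as often in every menu, so its average payoff cannot have risen. This makes any two trajectories approach each other at rate $e^{-t}$, which gives existence, uniqueness and global stability together.

2. *The smallest of several numbers is at most their average.* The lowest equilibrium valuation is at most the agent's mean payoff, which is less than any unary menu pays. The lowest class must therefore be chosen against some rival, and at high sensitivity this requires a tie.

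Theorem 1 recovers their theorem in full. It needs neither generic payoffs nor all binary menus. Two supplements follow, neither of which is used in its proof. Proposition 1 shows that the approximating valuation equilibrium can be taken independent of the sensitivity. Proposition 2 proves almost-sure convergence of the discrete-time process, with which the original proof concludes.

### 1.1 Literature Review

Valuation equilibrium is due to Jehiel and Samet (2007), and payoff-assessment learning to Sarin and Vahid (1999). Cominetti et al. (2010) study a logit version in games and use a maximum-norm contraction when sensitivity is small. Here the flow contracts at every sensitivity.

Two ideas below come from Jehiel and Satpathy (2024). One is that a large bonus lifts the average payoff of a class above its payoffs in non-trivial menus, which they use to sign the Jacobian. The other is to derive indifference by examining the lowest class.

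The December 2026 revision of that paper (Jehiel and Satpathy, 2026) weakens the support assumption to unary menus and a connected pattern of competition. It locates the tie at the lowest valuation, and I adopt that form of the conclusion. It also treats noisy payoffs and a general condition of self-correcting feedback, which I do not consider. Satpathy (2026) gives a covariance condition for such feedback in Markov decision problems. Both papers study high-sensitivity limits with o-minimal geometry and study the stochastic process by approximating it with a differential equation, as in Benaïm (1999). Propositions 1 and 2 avoid these tools in the large-bonus case. I have consulted only the opening sections of these two papers, so I cannot compare with their appendices line by line or exclude some overlap with them.

Tracking the largest coordinate of a difference is a classical device. Arrow et al. (1959) use a version of it for gross substitutes. The link between monotonicity, translation invariance and the maximum norm appears in Blackwell (1965) and Crandall and Tartar (1980); see Davydov et al. (2022) for its place in contraction theory. Angeli and Sontag (2006) apply it to flows and also compare a trajectory with its own time shift. None of their results is invoked below.

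One could shorten the 2024 proof by feeding its Jacobian into contraction theory. That route still requires the Jacobian and a mean-value argument. Identity (5) below replaces both. Because it compares arbitrary strategies, it also applies at infinite sensitivity, where there is nothing to differentiate.

Section 2 sets out the model and Section 3 gives an example. Section 4 states and proves the theorem, and Section 5 concludes. The two supplements are proved in the Appendix.

## 2 Model

### 2.1 Setup

I work with the reduced decision tree of Jehiel and Satpathy (2024). There is a finite set $\mathcal S$ of similarity classes. A *menu* is a non-empty subset $\omega\subseteq\mathcal S$. It is *trivial* if it contains a single class. Nature draws menus from a distribution $p$ with support $\Omega$, and only menus in $\Omega$ are considered. Put $p_*=\min_{\omega\in\Omega}p(\omega)>0$.

**Assumption 1.** *The support $\Omega$ contains $\{s\}$ for every $s\in\mathcal S$, and at least one non-trivial menu.*

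This holds whenever there are at least two classes and all unary and binary menus occur, as in the original theorem.

Choosing $s\in\omega$ pays
$$\pi_\omega(s)=u_\omega(s)+z\,\mathbf 1\{|\omega|=1\},$$
where $u$ is a fixed array of base payoffs and $z$ is the bonus for trivial choices. Adding one constant to all payoffs and valuations changes nothing below. Hence assume $0\le u_\omega(s)\le M$ for some $M>0$.

A *strategy* $\sigma$ assigns to each menu $\omega$ a probability distribution $\sigma_\omega$ on $\omega$. The frequency with which class $s$ is chosen, and its average payoff when chosen, are
$$\Lambda_s(\sigma)=\sum_{\omega\ni s}p(\omega)\sigma_\omega(s),\qquad G_s(\sigma)=\frac{1}{\Lambda_s(\sigma)}\sum_{\omega\ni s}p(\omega)\sigma_\omega(s)\pi_\omega(s).\tag{1}$$
The frequencies sum to one. Since $s$ is always chosen at $\{s\}$, we have $p_*\le\Lambda_s(\sigma)\le1$. Thus $G$ is continuous and bounded on the compact set of strategies.

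### 2.2 Learning Dynamics

The agent holds a valuation vector $v\in\mathbb R^{\mathcal S}$. At sensitivity $\beta\ge0$ she uses the logit strategy $\ell(v)$, given by
$$\ell_\omega(s\mid v)=\Big(\sum_{j\in\omega}e^{\beta(v_j-v_s)}\Big)^{-1},\qquad s\in\omega.\tag{2}$$

In period $k$ she faces an independently drawn menu $\omega_k$, chooses $s_k$ according to $\ell(v_k)$, and updates by
$$v_{k+1,s}=v_{k,s}+\alpha_{k,s}\mathbf 1\{s_k=s\}\big(\pi_{\omega_k}(s_k)-v_{k,s}\big).\tag{3}$$
The initial vector $v_0$ is given, and the step sizes $\alpha_{k,s}\in(0,1)$ are determined by the history before period $k$.

The theorem concerns the continuous-time *CQL dynamics*
$$\dot v=g(v)-v,\qquad g(v)=G(\ell(v)).\tag{4}$$
As $g$ is smooth and bounded, every initial condition has a unique solution on $[0,\infty)$. Throughout, $\|\cdot\|$ is the maximum norm.

### 2.3 Valuation Equilibria

**Definition 1.** *Let $\sigma$ be a strategy and let $v=G(\sigma)$. The pair $(v,\sigma)$ is a* smooth valuation equilibrium *(SVE) if $\sigma=\ell(v)$. It is a* valuation equilibrium *(VE) if $\sigma_\omega(s)>0$ implies $v_s=\max_{j\in\omega}v_j$.*

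The SVE valuations are exactly the steady states of (4).

## 3 Illustration

The two-class example of Jehiel and Satpathy (2024, Section 3) displays the mechanism. The menus $\{L\}$, $\{R\}$ and $\{L,R\}$ are equally likely. Both trivial menus pay $z>2$. In the binary menu, $L$ pays $2$ and $R$ pays $1$. If $L$ is chosen there with probability $q$, then
$$G_L=2+\frac{z-2}{1+q},\qquad G_R=1+\frac{z-1}{2-q}.$$
Each average falls as its class is chosen more often. Moreover, $G_L>G_R$ at $q=0$ and $G_L<G_R$ at $q=1$, so neither pure choice can be an equilibrium.

With many classes, a change in valuations may help a class in some menus and hurt it in others. The proof avoids this difficulty by looking only at the class whose valuation has risen most.

## 4 Decision Trees with Large Trivial Choice Payoffs

### 4.1 Uniqueness, Stability and Indifference

**Theorem 1.** *Let Assumption 1 hold and let $z>\hat z:=M/p_*$.*

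*(i) For every $\beta\ge0$ there is exactly one SVE $(v^*,\sigma^*)$. It is globally asymptotically stable: every solution of (4) satisfies*
$$\|v(t)-v^*\|\le e^{-t}\,\|v(0)-v^*\|\qquad(t\ge0).$$

*(ii) For every $\varepsilon>0$ there is a finite $\hat\beta$ such that, for all $\beta>\hat\beta$, the SVE is within $\varepsilon$ of a mixed VE. In that VE there is a non-trivial menu whose classes are all chosen there with positive probability and all share the lowest valuation in $\mathcal S$. In particular, the agent is indifferent between at least two classes.*

*Proof.* There are three steps.

**Comparison of Average Payoffs**

Let $\sigma$ and $\tau$ be any strategies and let $s$ be a class. The first claim is:

> **(A)** If $\sigma_\omega(s)\ge\tau_\omega(s)$ for all $\omega\ni s$, then $G_s(\sigma)\le G_s(\tau)$, strictly so if one of these inequalities is strict.

By (1), $\sum_{\omega\ni s}p(\omega)\tau_\omega(s)\big[G_s(\tau)-\pi_\omega(s)\big]=0$. Subtracting this from the same sum with weights $p(\omega)\sigma_\omega(s)$ gives
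$$\Lambda_s(\sigma)\big[G_s(\tau)-G_s(\sigma)\big]=\sum_{\omega\ni s}p(\omega)\big[\sigma_\omega(s)-\tau_\omega(s)\big]\big[G_s(\tau)-\pi_\omega(s)\big].\tag{5}$$
The term for $\omega=\{s\}$ vanishes, since both strategies choose $s$ there. In every other term the last bracket is positive. Indeed, keeping only the menu $\{s\}$ in the sum that defines $G_s$ gives $G_s(\tau)\ge p_*z>M\ge\pi_\omega(s)$. This proves (A).

Now let $v,w\in\mathbb R^{\mathcal S}$, and suppose that $s$ maximizes $v_j-w_j$ over $j\in\mathcal S$. Then $v_j-v_s\le w_j-w_s$ for every $j$. By (2), $\ell_\omega(s\mid v)\ge\ell_\omega(s\mid w)$ for all $\omega\ni s$. So (A) yields:

> **(B)** If $s$ maximizes $v_j-w_j$ over $j\in\mathcal S$, then $g_s(v)\le g_s(w)$.

**Existence, Uniqueness and Global Stability of SVE**

Take two solutions $v(t)$ and $w(t)$ of (4), and put $x(t)=e^t(v(t)-w(t))$. Then
$$\dot x=e^t\big(g(v)-g(w)\big).$$
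The function $m=\max_jx_j$ is locally Lipschitz. Let $t>0$ be a time at which it is differentiable, and let $s$ attain the maximum at $t$. The function $m-x_s$ has a minimum at $t$, so $\dot m(t)=\dot x_s(t)$, which is at most $0$ by (B). Hence $m$ is non-increasing. The same holds with $v$ and $w$ exchanged, so
$$\|v(t)-w(t)\|\le e^{-t}\,\|v(0)-w(0)\|.\tag{6}$$

Apply (6) to any solution $v(t)$ and its shift $w(t)=v(t+h)$. Dividing by $h$ and letting $h\downarrow0$ gives $\|\dot v(t)\|\le e^{-t}\|\dot v(0)\|$. Thus $v(t)$ converges to some $v^*$, and $g(v^*)-v^*=\lim_t\dot v(t)=0$.

Taking $w\equiv v^*$ in (6) gives the bound in (i) for every solution. In particular, there is no other steady state.

**Indifference**

By compactness, every sequence of SVE with $\beta\to\infty$ has a subsequence along which the SVE converge to some $(v,\sigma)$ and one fixed class $i$ has the lowest valuation. It suffices to show that any such limit is a VE of the kind described in (ii).

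Continuity gives $v=G(\sigma)$. If $s,j\in\omega$ and $v_j>v_s$, the sum in (2) tends to infinity along the subsequence, so $\sigma_\omega(s)=0$. Thus $(v,\sigma)$ is a VE.

Trivial menus have total probability at most $1-p_*$. Since $v_i$ is the lowest valuation,
$$v_i\le\sum_s\Lambda_s(\sigma)v_s=\sum_{\omega}p(\omega)\sum_{s\in\omega}\sigma_\omega(s)\pi_\omega(s)\le M+(1-p_*)z<z.$$
If $i$ were chosen only at $\{i\}$, we would have $v_i=\pi_{\{i\}}(i)\ge z$. Hence $\sigma_\omega(i)>0$ at some non-trivial menu $\omega$.

Along the subsequence, the logit rule gives every $j\in\omega$ at least the probability that it gives $i$. So $\sigma_\omega(j)\ge\sigma_\omega(i)>0$ for all $j\in\omega$. By the definition of a VE, all these classes have valuation $v_i$. $\square$

The threshold $\hat z$ does not depend on $\beta$. It is sufficient but need not be the smallest possible.

### 4.2 The High-Sensitivity Limit and the Stochastic Process

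Part (ii) allows the nearby VE to vary with $\beta$. In fact one VE serves for all large $\beta$.

**Proposition 1.** *Under the hypotheses of Theorem 1, the valuations and strategy of the SVE converge as $\beta\to\infty$. The limit is a mixed VE of the kind described in Theorem 1(ii).*

*Proof.* See Section A.1. $\square$

The expected motion of (3) weights each coordinate of (4) by the frequency with which that class is chosen. Property (B) is a statement about signs, so these weights do no harm.

**Proposition 2.** *Under the hypotheses of Theorem 1, fix $\beta\ge0$. Suppose that, almost surely, $\sum_k\min_s\alpha_{k,s}=\infty$ and $\sum_k\alpha_{k,s}^2<\infty$ for each $s$. Then the process (3) converges almost surely to $v^*$ from every $v_0$.*

*Proof.* See Section A.2. $\square$

This covers the common step sizes of Jehiel and Satpathy (2024). It also covers the step sizes $1/(\kappa_s+N_k(s)+1)$ of their revision, where $\kappa_s>0$ and $N_k(s)$ counts past choices of $s$. Indeed, $N_k(s)\le k$, and $\liminf_kN_k(s)/k\ge p_*$ almost surely by the strong law of large numbers.

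## 5 Conclusion

When every class is sometimes offered alone and such menus pay enough, further use of a class dilutes its record. This fact makes the CQL flow a contraction, and a comparison with the agent's mean payoff then forces a tie at the bottom of her limiting ranking. For smaller bonuses the terms of (5) can have either sign, and the argument makes no prediction.

## A Omitted Proofs

### A.1 Proposition 1

*Proof.* By compactness and the last step of the proof of Theorem 1, it suffices to show that any two limit points coincide. Let $(v^k,\sigma^k)\to(v,\sigma)$ and $(w^k,\tau^k)\to(w,\tau)$ be sequences of SVE at sensitivities $\beta_k\to\infty$ and $\gamma_k\to\infty$. Both limits are VE.

Let $D$ be the set of classes $j$ with $\sigma_\omega(j)\ne\tau_\omega(j)$ for some $\omega\ni j$, and suppose that $D$ is non-empty. Let $D'$ be the set of maximizers of $v_j-w_j$ over $D$. After passing to a subsequence, one fixed class $s\in D'$ maximizes $\beta_kv^k_j-\gamma_kw^k_j$ over $j\in D'$ for all $k$. I claim that
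$$\sigma_\omega(s)\,\tau_\omega(j)\ge\tau_\omega(s)\,\sigma_\omega(j)\qquad\text{for all }\omega\ni s\text{ and }j\in D\cap\omega.\tag{7}$$

- If $j\in D'$, then (2) and the choice of $s$ give (7) for $\sigma^k$ and $\tau^k$, and hence in the limit.
- If $j\notin D'$, the right side of (7) is zero. Otherwise the definition of a VE would give $w_s\ge w_j$ and $v_j\ge v_s$, so that $v_j-w_j\ge v_s-w_s$ and $j\in D'$.

The two strategies agree outside $D$, so they give $D\cap\omega$ the same probability $c_\omega$. Summing (7) over $j\in D\cap\omega$ yields $\sigma_\omega(s)c_\omega\ge\tau_\omega(s)c_\omega$. If $c_\omega=0$, both strategies give $s$ probability zero at $\omega$. In all cases, therefore, $\sigma_\omega(s)\ge\tau_\omega(s)$. Since $s\in D$, the inequality is strict at some menu, and (A) gives $v_s<w_s$.

As $s$ maximizes $v_j-w_j$ over $D$, we have $v_j<w_j$ throughout $D$. Exchanging the two sequences gives $w_j<v_j$ throughout $D$, a contradiction. Thus $\sigma=\tau$, and $v=G(\sigma)=G(\tau)=w$. $\square$

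### A.2 Proposition 2

*Proof.* The valuations are uniformly bounded, being weighted averages of their initial values and payoffs. Put $F_s(v)=\Lambda_s(\ell(v))\big(g_s(v)-v_s\big)$. Then (3) reads
$$v_{k+1,s}=v_{k,s}+\alpha_{k,s}\big(F_s(v_k)+\xi_{k,s}\big),$$
where the $\xi_{k,s}$ are bounded martingale differences.

A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum (Williams, 1991, Section 12.13). Hence $\sum_k\alpha_{k,s}\xi_{k,s}$ converges almost surely for each $s$. Fix a sample path on which this and the step-size conditions hold.

Following a standard device (see Kushner and Yin, 2003), absorb the noise by setting
$$y_{k,s}=v_{k,s}+\sum_{l\ge k}\alpha_{l,s}\xi_{l,s}.$$
Then $y_k-v_k\to0$ and $y_{k+1,s}=y_{k,s}+\alpha_{k,s}F_s(v_k)$. Also $y_{k+1}-v_k\to0$, and $F$ is uniformly continuous on bounded sets. Therefore
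$$y_{k+1,s}=y_{k,s}+\alpha_{k,s}\big(F_s(y_{k+1})+\eta_{k,s}\big),\qquad\|\eta_k\|\to0.$$

Let $d_k=\|y_k-v^*\|$, and choose $s$ with $|y_{k+1,s}-v^*_s|=d_{k+1}$. If $y_{k+1,s}\ge v_s^*$, then (B) gives $g_s(y_{k+1})\le v^*_s$, so $F_s(y_{k+1})\le-p_*d_{k+1}$. Otherwise (B), with its arguments exchanged, gives $F_s(y_{k+1})\ge p_*d_{k+1}$. In either case,
$$d_{k+1}\le d_k+\alpha_{k,s}\big(\|\eta_k\|-p_*d_{k+1}\big).$$

Fix $\delta>0$. For all large $k$ we have $\|\eta_k\|\le p_*\delta/2$, and so
$$d_{k+1}\le\max\Big\{\delta,\;d_k-\tfrac12p_*\delta\min_j\alpha_{k,j}\Big\}.$$
Since $\sum_k\min_j\alpha_{k,j}=\infty$, the sequence $d_k$ eventually enters $[0,\delta]$ and stays there. As $\delta$ is arbitrary, $y_k\to v^*$, and hence $v_k\to v^*$. $\square$
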